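\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Psim}{P_{n,\theta}^{W'}}
\newcommand{\PT}{P_{\theta_T}}

\begin{document}

\title{Weighted sampling and a conditional Sanov theorem\\ down to the critical radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under weighted sampling, the likelihood of a parameter is the conditional
probability that a simulated weighted empirical measure falls near the observed
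one. Broniatowski and Cao showed that, for a neighborhood of fixed radius built
on a finite partition, its exponential rate is given by a divergence attached to
the law of the weights. We consider balls of the uniform norm over a bounded
class of functions and determine how fast their radius may shrink. The critical
radius is a combinatorial parameter of the class, and can be much smaller than
$n^{-1/2}$. It is $n^{-1/2-1/(2d)}$ for half-spaces and $n^{-1/d}$ for Lipschitz
functions on a cube of dimension $d\geq2$. The weights may be discrete or signed
and need no exponential moment.
\end{abstract}

\section{Motivation and context}

Broniatowski and Cao \cite{BC} define Maximum Likelihood under weighted sampling
as follows. The data, drawn under $\PT$, carry i.i.d.\ weights and produce a
weighted empirical measure $P_n^W$. A sample drawn under a candidate $P_\theta$
receives new weights and produces $\Psim$. The likelihood $L_n(\theta,\epsilon)$
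is the probability, over the new weights, that these two measures are less than
$\epsilon$ apart. Theorem 3.1 of \cite{BC} measures the distance on a fixed finite
partition, keeps $\epsilon$ fixed, and states that
\begin{equation}\label{old}
\lim_{n\to\infty}\frac1n\log L_n(\theta,\epsilon)
=-\phi^W\big(V_\epsilon(\PT),P_\theta\big).
\end{equation}
Here $V_\epsilon$ is the ball of radius $\epsilon$ and $\phi^W$ is the divergence
generated by the Chernoff function of the weights.

The right hand side of \eqref{old} vanishes whenever $P_\theta$ is within
$\epsilon$ of $\PT$, so it does not identify the parameter. The criterion of
statistical interest, $\phi^W(\PT,P_\theta)$, appears only after further limits
in the radius and in the partition. We ask for which distances and which radii
$\epsilon_n\to0$ one has directly
\begin{equation}\label{new}
\lim_{n\to\infty}\frac1n\log L_n(\theta,\epsilon_n)=-\phi^W(\PT,P_\theta).
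\end{equation}

The results we know for weighted empirical measures concern sets which do not
shrink. This is so for the large deviation principles of Barbe and Bertail
\cite{BB}, Najim \cite{Najim} and Trashorras and Wintenberger \cite{TW}, for
their use by Broniatowski and Stummer \cite{BS}, and for the version of
\eqref{old} with normalized weights on a finite space in \cite{B21}. Without
weights, Wu \cite{Wu} treats fixed sets in uniform norms, and Cattiaux and Gozlan
\cite{CG} treat shrinking sets. The radii in \cite{CG} are of order $n^{-1/2}$
for constraints in a Banach space of type 2, and $n^{-1}$ for a single real
constraint. For the bounded Lipschitz distance in dimension $d$ they are
$n^{-\beta}$ with $\beta<1/(d+2)$.

We take as distance the uniform norm over a class $\F$ of functions. The answer
is expressed through a sequence $\lambda_n$, defined in \eqref{lambda}, which
depends on $\F$ only. Suppose that $n^{1-a}\epsilon_n$ is nondecreasing for some
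$a\in(0,1]$ and that the weights have a moment of order larger than $1/a$.
Theorem \ref{main} gives \eqref{new} almost surely as soon as
\[
\lambda_n=o(\epsilon_n),
\]
provided that $\F$ is rich enough and that $d\PT/dP_\theta$ satisfies an
integrability condition. It also extends \eqref{old} to every class with
$\lambda_n\to0$. Theorem \ref{nec} shows that the condition on the radius is
exact, for every class and every such law of the weights. At radius
$\lambda_n/6$ there are sampling distributions for which the likelihood of the
true parameter is zero.

The difficulty lies in the lower bound. An exponential tilt of the weights leaves
fluctuations of order at least $n^{-1/2}$, and the center $P_n^W$ fluctuates as
much, whereas $\epsilon_n$ may be close to $1/n$. We therefore draw the weights in
blocks of sizes $n/2,n/4,\dots$, and tilt each block so that it cancels the error
made by the preceding one. Section \ref{rel} provides the inequalities which show
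that an arbitrarily small additional tilt is enough. Section \ref{ws} contains
the theorems, Section \ref{ex} applies them to classical distances, and Section
\ref{proof} carries out the block construction.

\subsection{Notation}

\subsubsection{Weights and divergences}

Let $(S,\mathcal B)$ be a measurable space and $\mathcal M$ the set of finite
signed measures on it. We write $Qf$ for $\int f\,dQ$, and $uP$ for the measure
with density $u$ with respect to $P$.

Throughout, $W$ is a nonconstant real random variable with
\[
\E W=1,\qquad \E|W|^q<\infty\quad\text{for a given }q>1 .
\]
Put $M(t)=\log\E e^{tW}$, which may be infinite for all $t\neq0$, and
$\varphi^W(y)=\sup_t\{ty-M(t)\}$. Let $J$ be the interior of the convex hull of
the support of $W$. The function $\varphi^W$ is convex and nonnegative, and
vanishes at $1\in J$. It is finite on $J$ and infinite outside the closure of
$J$. For a probability measure $P$ set $\phi^W(uP,P)=P\varphi^W(u)$, and
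$\phi^W(Q,P)=\infty$ if $Q\not\ll P$. For $V\subset\mathcal M$ set
$\phi^W(V,P)=\inf_{Q\in V}\phi^W(Q,P)$.

The functions $M$ and $\varphi^W$ are conjugate to each other and are continuous
on their domains. Each is thus an increasing limit of maxima of finitely many of
the affine functions which define it. By monotone convergence, for $u\in L^1(P)$
and $g\in L^\infty(P)$,
\begin{equation}\label{dual}
P\varphi^W(u)=\sup_{g'}\{P(g'u)-PM(g')\},\quad
PM(g)=\sup_{u'}\{P(gu')-P\varphi^W(u')\},
\end{equation}
where $g'$ and $u'$ are simple functions with values in the domains of $M$ and
$\varphi^W$ respectively.

\subsubsection{Measure spaces}

Let $\F$ be a countable class of measurable functions, normalized by
$\sup_{f,x}|f(x)|=1$, and put
\[
\|Q\|=\sup_{f\in\F}|Qf|,\qquad
V_\epsilon(Q)=\{Q'\in\mathcal M:\|Q'-Q\|<\epsilon\}.
\]
The neighborhoods of \cite{BC} correspond to the indicators of the cells of a
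finite partition. Let $\G$ be the set of finite sums $\sum c_jf_j$ with
$f_j\in\F$, $c_j$ rational and $\sum|c_j|\leq1$. This class is countable and
symmetric, it contains $0$, and $\|Q\|=\sup_{f\in\G}Qf$.

Let $\mathcal L$ be the space of bounded measurable $g$ for which there is a
constant $C_g$ with $|Qg|\leq C_g\|Q\|$ on $\mathcal M$. We call $\F$
\emph{full} if, for every probability measure $P$, every simple function with
values in a compact interval containing $0$ is a limit in $P$-probability of
members of $\mathcal L$ with values in that interval. For Borel subsets of $\R^d$
this holds when $\mathcal L$ contains the smooth compactly supported functions,
or the indicators of half-open boxes.

\subsubsection{The critical radius}

Define
\begin{equation}\label{lambda}
\lambda_n=\sup_{x_1,\dots,x_n\in S}\ \min_{\sum|a_i|=1}
\Big\|\sum_{i=1}^na_i\delta_{x_i}\Big\| .
\end{equation}
This sequence is nonincreasing and $\lambda_1=1$. Up to normalization it is the
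inverse function of the fat-shattering dimension of $\G$; see \cite{ABCH} for
this notion. The choice $a_i=\pm1/n$ shows that $n\lambda_n$ is at most the
largest combinatorial discrepancy of $\F$ on $n$ points.

Choose any $b\in(1/q,1)$ and regularize $\lambda_n$ by
\[
\rho_n=\max_{k\leq n}(k/n)^{1-b}\lambda_k,\qquad R_n=n\rho_n .
\]
For $m\leq n$ we then have
\begin{equation}\label{R}
R_n\geq n^b,\qquad R_m\leq(m/n)^bR_n,\qquad \lambda_m\leq m^{b-1}n^{-b}R_n .
\end{equation}
Call a sequence $\epsilon_n>0$ \emph{regular} if $n^{1-a}\epsilon_n$ is
nondecreasing for some $a\in(1/q,1]$. For such a sequence we take $b<a$. Then
$(k/n)^{1-b}\lambda_k/\epsilon_n\leq(k/n)^{a-b}\lambda_k/\epsilon_k$ for
$k\leq n$, so that
\begin{equation}\label{equiv}
\lambda_n=o(\epsilon_n)\iff\rho_n=o(\epsilon_n).
\end{equation}
In particular $\lambda_n\to0$ if and only if $\rho_n\to0$.

\section{Relative deviations of weighted sums}\label{rel}

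In this section $C$ denotes constants which depend on $q$ and $b$ only.

\subsection{Deterministic points}

A set $H\subset\{0,1,*\}^N$ \emph{shatters} $A\subset\{1,\dots,N\}$ if every
element of $\{0,1\}^A$ is the restriction of a member of $H$. The next lemma is
due to Alon, Hanneke, Holzman and Moran \cite{AHHM}. We repeat their argument in
order to get the bound in the form we need.

\begin{lem}\label{dis}
Let $H\neq\emptyset$ and let $v$ be the largest size of a set shattered by $H$.
There is $\bar H\subset\{0,1\}^N$ such that each $h\in H$ agrees with some member
of $\bar H$ at all coordinates where $h_i\neq*$, and
\[
\log|\bar H|\leq2\sum_{k=1}^v\log^2(eN/k).
\]
\end{lem}

\begin{proof}
Let $\mathrm{sh}(H')$ be the number of sets shattered by $H'$; it is at least $1$
if $H'\neq\emptyset$. Fix $i$ and put $H'_y=\{h\in H':h_i=y\}$ for $y=0,1$. A set
shattered by $H'_y$ does not contain $i$. If $A$ is shattered by both $H'_0$ and
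$H'_1$, then $H'$ shatters $A\cup\{i\}$. Hence
$\mathrm{sh}(H'_0)+\mathrm{sh}(H'_1)\leq\mathrm{sh}(H')$.

Given $h\in H$, start from $H'=H$ and visit $i=1,\dots,N$. Guess the value $y$
which maximizes $\mathrm{sh}(H'_y)$, with $y=0$ in case of a tie. If $h_i=1-y$,
record a mistake, output $1-y$ and replace $H'$ by $H'_{1-y}$. Otherwise output
$y$ and keep $H'$. Let $\bar H$ be the set of output vectors.

The vector $h$ stays in $H'$ and each mistake at least halves $\mathrm{sh}(H')$.
So there are at most $\log_2\mathrm{sh}(H)$ mistakes, and their positions
determine the output. If $v=0$ this gives $|\bar H|=1$. Otherwise there are at
most $k=\min\{N,v\log_2(eN/v)\}$ mistakes. Since $k\geq v$, we get
$|\bar H|\leq(eN/k)^k\leq(eN/v)^k$. Thus $\log|\bar H|\leq2v\log^2(eN/v)$, which
implies the claim.
\end{proof}

Let $\sigma_i$ be independent uniform signs. The following quantity is an offset
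Rademacher complexity in the sense of \cite{LRS}, with a linear offset in place
of a quadratic one.

\begin{lem}\label{offset}
For $x_1,\dots,x_m\in S$, real numbers $\xi_1,\dots,\xi_m\geq0$ and
$\gamma\in(0,1]$,
\[
\E\sup_{f\in\G}\sum_{i=1}^m(\sigma_i-\gamma)\xi_if_+(x_i)
\leq C\gamma^{-2}R_m\Big(\frac1m\sum_{i=1}^m\xi_i^q\Big)^{1/q}.
\]
\end{lem}

\begin{proof}
Suppose first that $\xi_i=1$ for $i\leq N$ and $\xi_i=0$ for $i>N$. Put
$\delta=\gamma/2$. For $t>0$, associate with $f\in\G$ the vector whose $i$-th
coordinate, $i\leq N$, is $1$ if $f(x_i)>(1+\delta)t$, is $0$ if $f(x_i)\leq t$,
and is $*$ otherwise. Let $H_t$ be the set of these vectors. Since $\G$ is
countable, $H_t$ depends measurably on $t$.

Assume that $H_t$ shatters a set $A$ of size $k\geq1$, and let
$\sum_{i\in A}|a_i|=1$. Choose $f$ and $f'$ which realize on $A$ the pattern
$\one\{a_i>0\}$ and its complement. Then
$\sum_{i\in A}a_i(f-f')(x_i)\geq\delta t$. It follows that
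$2\lambda_k\geq\delta t$, and Lemma \ref{dis} gives
\[
\log|\bar H_t|\leq2\sum_{k=1}^N\log^2(eN/k)\,\one\{t\leq2\lambda_k/\delta\}.
\]
Let $\zeta_t=\max_{\bar h\in\bar H_t}\sum_i(\sigma_i-\delta)\bar h_i$, which is
nonnegative because $0\in\G$. From $\E e^{2\delta(\sigma_i-\delta)}\leq1$ and
Jensen's inequality, $\E\zeta_t\leq(2\delta)^{-1}\log|\bar H_t|$. For every
$f\in\G$,
\[
\sum_{i\leq N}(\sigma_i-\delta)\one\{f(x_i)>t\}
\leq\zeta_t+\sum_{i\leq N}\one\{t<f(x_i)\leq(1+\delta)t\}.
\]
The integral of the last sum over $t>0$ is at most
$\delta\sum_{i\leq N}f_+(x_i)$. Integrating in $t$ we therefore obtain
\begin{align*}
\E\sup_{f\in\G}\sum_{i\leq N}(\sigma_i-\gamma)f_+(x_i)
&\leq8\gamma^{-2}\sum_{k=1}^N\lambda_k\log^2(eN/k)\\
&\leq C\gamma^{-2}(N/m)^bR_m,
\end{align*}
by \eqref{R} and the finiteness of $\int_0^1s^{b-1}\log^2(e/s)\,ds$.

In general write $\xi_i=\int_0^\infty\one\{\xi_i>s\}\,ds$ and put
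$K^q=m^{-1}\sum\xi_i^q$. The number $N_s$ of indices with $\xi_i>s$ satisfies
$N_s/m\leq\min\{1,(K/s)^q\}$. Apply the preceding bound for each $s$. As $qb>1$,
we have $\int_0^\infty(N_s/m)^b\,ds\leq Kqb/(qb-1)$.
\end{proof}

\subsection{Random points}

Let $(Z_i,\xi_i)$ be independent random elements of $S\times\R$ with
$\E|\xi_i|^q<\infty$. Let $Y_i(f)$ stand either for $\xi_if(Z_i)$ for all $i$, or
for $|\xi_if(Z_i)|$ for all $i$. For $\gamma\in(0,1]$ put
\[
U_m(\gamma)=\sup_{f\in\G}\Big\{\Big|\sum_{i\leq m}\big(Y_i(f)-\E Y_i(f)\big)\Big|
-\gamma\sum_{i\leq m}\E|Y_i(f)|\Big\}\geq0 .
\]
The symmetrization and the localization used below are standard devices; see
\cite{LRS,ZH} and \cite{BBM}.

\begin{lem}\label{dev}
(a) $\E U_m(\gamma)\leq C\gamma^{-2}R_m\big(m^{-1}\sum_{i\leq m}\E|\xi_i|^q\big)^{1/q}$.

(b) If the pairs $(Z_i,\xi_i)$ are identically distributed, then
$\sup_mU_m(\gamma)/R_m<\infty$ almost surely.
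\end{lem}

\begin{proof}
Split $\xi_i$ and $f$ into positive and negative parts. As $\G$ is symmetric, it
is enough to treat $Y_i(f)=\xi_if_+(Z_i)$ with $\xi_i\geq0$.

(a) With $\beta=\pm1+\gamma/2$ we have $1/2\leq|\beta|\leq3/2$ and
\[
\pm(Y_i-\E Y_i)-\gamma\E Y_i=\beta(Y_i-\E Y_i)-\tfrac\gamma2(Y_i+\E Y_i).
\]
Sum over $i$ and take the expected supremum over $f$. By Jensen's inequality this
does not decrease when $\E Y_i$ is replaced on the right by an independent copy
$Y_i'$. Exchanging $Y_i$ and $Y_i'$ according to $\sigma_i$ gives the bound
\[
2\,\E\sup_f\sum_i\big(|\beta|\sigma_i-\tfrac\gamma2\big)Y_i(f)
\leq3\,\E\sup_f\sum_i\big(\sigma_i-\tfrac\gamma3\big)Y_i(f).
\]
Apply Lemma \ref{offset} conditionally on the pairs, use Jensen's inequality, and
add the bounds for the two signs.

(b) Let $T=m^{1/q}$ and $\bar Y_i=Y_i\one\{\xi_i\leq T\}$. Almost surely, for all
large $m$, $\bar Y_i=Y_i$ for every $i\leq m$. Moreover
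$0\leq m\E(Y_1-\bar Y_1)(f)\leq T\,\E\xi_1^q\leq R_m\E\xi_1^q$. Put $s=KR_m$ and
\[
\Gamma=\sup\Big\{\Big|\sum_{i\leq m}(\bar Y_i-\E\bar Y_i)(f)\Big|:
f\in\G,\ m\E\bar Y_1(f)\leq s\Big\}.
\]
By (a), applied with $\gamma/16$, there is a constant $K$ such that
$\E\Gamma\leq\gamma s/8$ for all $m$.

We use Talagrand's inequality in the following form, which follows from
\cite{Bousquet}. If $\Gamma$ is a countable supremum of absolute values of
centered i.i.d.\ sums, with summands bounded by $T$ and with variances of the sums
bounded by $V$, then $\PP(\Gamma>2\E\Gamma+\sqrt{2Vx}+2Tx)\leq e^{-x}$. Here we
may take $V=Ts$. The choice $x=\gamma^2s/(128T)$ and \eqref{R} give
\[
\PP(\Gamma>\gamma s/2)\leq\exp\big(-\gamma^2Km^{b-1/q}/128\big),
\]
which is summable in $m$.

Suppose that $\Gamma\leq\gamma s/2$. If $m\E\bar Y_1(f)>s$, multiply $f$ by a
rational number which brings this quantity into $[s/2,s]$. By homogeneity,
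$|\sum_i(\bar Y_i-\E\bar Y_i)(f)|\leq\gamma m\E\bar Y_1(f)$. Hence, almost surely,
$U_m(\gamma)\leq(K+\E\xi_1^q)R_m$ for all large $m$.
\end{proof}

\section{Weighted sampling}\label{ws}

Consider four independent i.i.d.\ sequences: the data $X_i$ with law $\PT$, the
simulated points $X_{i,\theta}$ with law $P_\theta$, and two sequences $W_i$ and
$W_i'$ of copies of $W$. Put
\[
P_n^W=\frac1n\sum_{i=1}^nW_i\delta_{X_i},\quad
P_{n,\theta}=\frac1n\sum_{i=1}^n\delta_{X_{i,\theta}},\quad
\Psim=\frac1n\sum_{i=1}^nW_i'\delta_{X_{i,\theta}} .
\]
Let $\PP'$ denote probability with respect to the $W_i'$, all other variables
being held fixed. This is the conditioning used in the proof of \eqref{old} in
\cite{BC}. The likelihood is
\[
L_n(\theta,\epsilon)=\PP'\big(\Psim\in V_\epsilon(P_n^W)\big).
\]
Lemma \ref{dev}(b) gives $\|P_n^W-\PT\|\leq\gamma\E|W|+O(\rho_n)$ for each
$\gamma$. Therefore
\begin{equation}\label{GC}
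\lambda_n\to0\quad\Longrightarrow\quad\|P_n^W-\PT\|\to0\ \text{ almost surely.}
\end{equation}

\subsection{A conditional Sanov theorem in shrinking neighborhoods}

To reach a very small ball around $uP_\theta$, the weight at a point $x$ must be
able to move to both sides of $u(x)$. Put $\omega=|u|+\PP(W<0)$ and, for
$c\in(0,1)$,
\[
\pi_\pm(x)=\PP\Big(c\,\omega(x)\leq\pm\big(W-u(x)\big)\leq\frac{1+|u(x)|}c\Big).
\]
We call $u$ \emph{admissible} if, for some $c$,
\begin{equation}\label{adm}
\int\big(|u|^q-\log\pi_+-\log\pi_-\big)\,dP_\theta<\infty .
\end{equation}
A function with values in a compact subset of $J$ is admissible, since $\pi_\pm$
are then bounded away from zero for small $c$. This applies to $u=1$. Unbounded
likelihood ratios are covered as well. For Poisson, exponential or normal weights
and $u>0$, the choice $c=1/2$ gives $-\log\pi_\pm\leq C(1+u^2+|\log u|)$. With
these weights, all likelihood ratios in a normal location model are admissible,
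for every $q$.

The main step is a lower bound valid for every $n$. It is proved in Section
\ref{proof}.

\begin{lem}\label{key}
Let $u$ be admissible. Suppose either that $\nu_n=uP_\theta$ for all $n$, or that
$uP_\theta=\PT$ and $\nu_n=P_n^W$ for all $n$. For every $\eta>0$ there are a
function $\kappa\geq0$, a constant $C$, and random variables $D_n\geq0$ which do
not involve the $W_i'$, such that
\[
P_\theta\kappa\leq\phi^W(uP_\theta,P_\theta)+\eta<\infty,\qquad
\E D_n\leq C\rho_n,\qquad\sup_n\frac{D_n}{\rho_n}<\infty\ \text{ a.s.},
\]
and, almost surely, for all $n$ and all $\epsilon>D_n$,
\begin{equation}\label{lower}
\log\PP'\big(\Psim\in V_\epsilon(\nu_n)\big)
\geq-\frac{nP_{n,\theta}\kappa+\log2}{1-D_n/\epsilon}.
\end{equation}
Neither $\kappa$ nor $C$ depends on $\F$. If $u=1$, then $\kappa$ is constant and
neither of them depends on $P_\theta$.
\end{lem}

\begin{theo}\label{main}
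Assume that $\PT\ll P_\theta$ and let $r=d\PT/dP_\theta$.

(i) Let $\lambda_n\to0$. For every $\epsilon>0$ such that
$\phi^W(V_\epsilon(\PT),P_\theta)$ is finite, almost surely
\[
\lim_{n\to\infty}\frac1n\log L_n(\theta,\epsilon)
=-\phi^W\big(V_\epsilon(\PT),P_\theta\big).
\]

(ii) Let $\F$ be full and $r$ admissible. If $\epsilon_n\to0$ and
$\rho_n=o(\epsilon_n)$, then almost surely
\[
\lim_{n\to\infty}\frac1n\log L_n(\theta,\epsilon_n)=-\phi^W(\PT,P_\theta).
\]
In particular this holds for every regular sequence $\epsilon_n\to0$ with
$\lambda_n=o(\epsilon_n)$.
\end{theo}

For a partition into $k$ cells, $\lambda_n=0$ when $n>k$, and (i) is Theorem 3.1
of \cite{BC} without Cram\'er's condition. Finiteness of the rate is used in the
proof given there too.

\begin{proof}
Write $P=P_\theta$. Let $g$ be bounded and such that
$|(\Psim-P_n^W)g|\leq\ell\,\|\Psim-P_n^W\|$ for all values of the $W_i'$. The
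event defining $L_n(\theta,\epsilon)$ then implies
$\Psim g\geq P_n^Wg-\ell\epsilon$, and Chernoff's bound gives
\begin{equation}\label{chernoff}
\frac1n\log L_n(\theta,\epsilon)\leq-P_n^Wg+\ell\epsilon+P_{n,\theta}M(g).
\end{equation}

We begin with (ii). Apply Lemma \ref{key} with $u=r$ and $\nu_n=P_n^W$. Almost
surely $D_n/\epsilon_n\to0$ and $P_{n,\theta}\kappa\to P\kappa$. Letting
$\eta\to0$ along a sequence proves the lower bound.

Next let $g\in\mathcal L$ take its values in a compact subinterval of the domain
of $M$. By \eqref{chernoff} and the law of large numbers, almost surely
\[
\limsup_n\frac1n\log L_n(\theta,\epsilon_n)\leq-\{P(gr)-PM(g)\}.
\]
By fullness, dominated convergence and \eqref{dual}, the expression in braces
tends to $P\varphi^W(r)$ along a suitable sequence of such functions. This proves
the upper bound. The last assertion of (ii) follows from \eqref{equiv}.

We turn to (i). Let $O=\{u\in L^1(P):\|(u-r)P\|<\epsilon\}$, which is open and
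convex in $L^1(P)$. Put $\Phi(u)=P\varphi^W(u)$ and $\Phi_0=\inf_O\Phi$. By
assumption $\Phi_0<\infty$, and the asserted limit is $-\Phi_0$.

Take $u\in O$ with $\Phi(u)<\infty$. Its values lie almost everywhere in the
closure of $J$. Project them on compact intervals which contain $1$ and increase
to $J$. This does not increase $\Phi$, and the projections converge to $u$ in
$L^1(P)$. So $\Phi_0$ is also the infimum over admissible $u\in O$. For such a
$u$ put $\epsilon'=(\epsilon-\|(u-r)P\|)/2$. By \eqref{GC}, almost surely
$V_{\epsilon'}(uP)\subset V_\epsilon(P_n^W)$ for large $n$. Lemma \ref{key} with
$\nu_n=uP$ now gives the lower bound, since $D_n\to0$.

For the upper bound, separate the open convex set $O\times(-\infty,\Phi_0)$ from
the epigraph of $\Phi$. The separating hyperplane is not vertical, because $O$ is
open and meets the domain of $\Phi$. Thus there is $g\in L^\infty(P)$ with
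\[
P(gu)-\Phi(u)\leq P(gv)-\Phi_0\qquad\text{for all }u\in L^1(P),\ v\in O.
\]
Consequently $\ell=\sup\{P(gv):v\in L^1(P),\ \|vP\|<1\}$ is finite and, by
\eqref{dual},
\begin{equation}\label{sep}
PM(g)\leq P(gr)-\ell\epsilon-\Phi_0 .
\end{equation}
We have $P(gv)\leq\ell\sup_{f\in\G}P(fv)$ for all $v\in L^2(P)$. By the
Hahn--Banach theorem, $g$ belongs to the closure of $\ell\G$ in $L^2(P)$, this
closure being convex. So $g$ is the pointwise limit of a sequence in $\ell\G$
outside a $P$-null set. Almost surely this null set contains no point of either
sample, and then \eqref{chernoff} applies to $g$ and $\ell$. The law of large
numbers and \eqref{sep} give
$\limsup_nn^{-1}\log L_n(\theta,\epsilon)\leq-\Phi_0$.
\end{proof}

\subsection{Necessity of the condition on the radius}

Write $L_n^P(\epsilon)$ for the likelihood when $P_\theta=\PT=P$. In this case
the right hand side of \eqref{new} is zero. The next theorem holds for any class
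$\F$, full or not.

\begin{theo}\label{nec}
For a regular sequence $\epsilon_n$ the following are equivalent.

(a) $\lambda_n=o(\epsilon_n)$.

(b) For all $c>0$ and $\eta>0$,
$\sup_P\PP\big(L_n^P(c\epsilon_n)<e^{-\eta n}\big)\to0$, the supremum being over
all probability measures on $S$.

Moreover there are finitely supported probability measures $P^{(n)}$ such that
\begin{equation}\label{zero}
\PP\big(L_n^{P^{(n)}}(\lambda_n/6)=0\big)\to1 .
\end{equation}
\end{theo}

\begin{proof}
Assume (a), and apply Lemma \ref{key} with $u=1$ and with $\eta/4$ in place of
$\eta$. By \eqref{equiv},
$\PP(D_n>c\epsilon_n/2)\leq2C\rho_n/(c\epsilon_n)\to0$ uniformly in $P$. On the
complementary event, $\log L_n^P(c\epsilon_n)\geq-\eta n/2-2\log2$. This proves
(b).

We now prove \eqref{zero}. If $\lambda_n=0$ the ball is empty. Otherwise choose
$z_1,\dots,z_n$, necessarily distinct, such that
\[
\Big\|\sum_ja_j\delta_{z_j}\Big\|\geq\frac{\lambda_n}2\sum_j|a_j|
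\qquad\text{for all }a\in\R^n,
\]
and let $P^{(n)}$ be uniform on these points. Let $A$ be the set of those $z_j$
which the simulated sample misses. Then $P^{(n)}(A)$ has mean $(1-1/n)^n$ and, by
the Efron--Stein inequality, variance at most $1/n$. Given $A$, the quantity
$P_n^W(A)$ is an average of i.i.d.\ variables with mean $P^{(n)}(A)$ and $q$-th
absolute moment at most $\E|W|^q$. Hence $P_n^W(A)\to1/e>1/3$ in probability.
Whatever the $W_i'$ are, $\Psim$ puts no mass on any point of $A$, so that
$\|\Psim-P_n^W\|\geq\lambda_nP_n^W(A)/2$. This gives \eqref{zero}.

If (a) fails, there is $c>0$ with $c\epsilon_n\leq\lambda_n/6$ for infinitely
many $n$, and \eqref{zero} contradicts (b).
\end{proof}

\subsection{Consistency of the MLE}

Let the simulated samples for the various $\theta$ be defined on one probability
space, independently of the data and of the weights. Assume that
$\sup_\theta\|P_{n,\theta}-P_\theta\|\to0$ almost surely. For the Kolmogorov
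distance on $\R$ this holds in every model, if the $X_{i,\theta}$ are obtained
from one uniform sample by the quantile transformation.

\begin{cor}
Let $M$ be finite near $0$, let $\epsilon_n\to0$ and $\rho_n=o(\epsilon_n)$. If
$\hat\theta_n$ maximizes $L_n(\cdot,\epsilon_n)$, then
$\|P_{\hat\theta_n}-\PT\|\to0$ almost surely.
\end{cor}

\begin{proof}
Lemma \ref{key} with $\theta=\theta_T$ and $u=1$ gives
$n^{-1}\log L_n(\theta_T,\epsilon_n)\to0$, and so the same holds at
$\hat\theta_n$. There are $C$ and $t_0>0$ with $M(t)\leq t+Ct^2$ for
$|t|\leq t_0$. Use \eqref{chernoff} with $g=tf$, where $0<t\leq t_0$, and
optimize over $f\in\G$. For every $\theta$,
\[
-\frac1n\log L_n(\theta,\epsilon_n)
\geq t\big(\|P_n^W-P_{n,\theta}\|-\epsilon_n\big)-Ct^2 .
\]
Thus $\limsup_n\|P_n^W-P_{n,\hat\theta_n}\|\leq Ct$. Let $t\to0$, and use
\eqref{GC} and the assumption on the simulated samples.
\end{proof}

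\section{The critical radius for classical distances}\label{ex}

Each class below has a countable subclass which defines the same norm. We assume
throughout this section that $\PT\ll P_\theta$ and that $r$ is admissible.

In the first two examples the threshold is attained within one fixed model. Let
$S=[0,1]^d$ and let $\F$ be one of the following.
\begin{itemize}
\item The functions with $|f|\leq1$ and $|f(x)-f(y)|\leq|x-y|^s$, where
$0<s\leq1$ and $s<d$. For $s=1$ this gives the bounded Lipschitz distance.
\item The indicators of closed half-spaces, with $d\geq2$. In this case put
$s=(d+1)/2$.
\end{itemize}

\begin{proposition}
Let $q>d/(d-s)$. If $\epsilon_n\to0$ and $n^{s/d}\epsilon_n\to\infty$, then
\eqref{new} holds almost surely. If $P_\theta$ and $\PT$ have Lebesgue densities
bounded away from $0$ and $\infty$, there is $c>0$ such that
$L_n(\theta,cn^{-s/d})=0$ with probability tending to one.
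\end{proposition}

\begin{proof}
Among $n\geq2$ points of the cube, two are within $Cn^{-1/d}$ of each other.
Giving them the coefficients $\pm1/2$ shows that $\lambda_n\leq Cn^{-s/d}$ in the
first case. In the second case the same bound follows from a theorem of
Matou\v{s}ek \cite{Mat}: any $n$ points of $\R^d$ can be given signs whose sum
over every half-space is at most $C_dn^{1/2-1/(2d)}$ in absolute value. With
$b=1-s/d$ we obtain $\rho_n\leq Cn^{-s/d}$.

The first class is clearly full. For half-spaces we claim that, for
$g\in C_c^\infty(\R^d)$,
\begin{equation}\label{sob}
|Qg|\leq C\|Q\|\big(\|g\|_\infty+|g|_s\big),\qquad
|g|_s^2=\int|\xi|^{2s}|\hat g(\xi)|^2\,d\xi .
\end{equation}
Let $Q_0=Q-Q(S)\delta_0$. For a unit vector $e$, the function
$t\mapsto Q_0\{x:x\cdot e\leq t\}$ is bounded by $2\|Q\|$ and vanishes for
$|t|>\sqrt d$. By Plancherel's theorem,
$\int|\hat Q_0(\tau e)|^2\tau^{-2}d\tau\leq C\|Q\|^2$. Integration over $e$ gives
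$\int|\hat Q_0(\xi)|^2|\xi|^{-d-1}d\xi\leq C\|Q\|^2$. Fourier inversion and the
Cauchy--Schwarz inequality yield \eqref{sob}. So this class is full too, and
Theorem \ref{main}(ii) proves the first assertion.

For the second assertion divide $S$ into cubes of side
$h=1/\lceil n^{1/d}\rceil$. Fix a nonzero smooth function $\psi$, with
$0\leq\psi\leq1$ and support in $(0,1)^d$. Let $g$ be the sum of the rescaled
copies of $\psi$ on those cubes which contain no simulated point. Then
$\Psim g=0$ whatever the weights. For large $n$ the number of such cubes has mean
at least $c_1n$, with $c_1>0$, and variance at most $n$. Conditioning on the
simulated sample as in the proof of \eqref{zero}, we find $c_2>0$ such that
$P_n^Wg\geq c_2$ with probability tending to one.

It remains to check that $|Qg|\leq Ch^{-s}\|Q\|$, for then
$\|\Psim-P_n^W\|\geq c_2h^s/C$. In the first case this holds because
$0\leq g\leq1$ and $g$ is Lipschitz with constant $C/h$. In the second case
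$|g|_0\leq C$ and $|g|_d\leq Ch^{-d}$. H\"older's inequality gives
$|g|_s\leq Ch^{-s}$, and \eqref{sob} applies.
\end{proof}

For the next two distances the radius can approach $1/n$.

\begin{proposition}\label{KS}
Let $1/q<a<1$, and let $\epsilon_n\to0$ with $\epsilon_n\geq n^{a-1}$.

(i) For the Kolmogorov distance on $\R^d$, \eqref{new} holds almost surely.

(ii) Consider nested finite partitions which generate $\mathcal B$, the $n$-th
one having $k_n$ cells. Define $L_n$ by the indicators of the cells of the $n$-th
partition. If $k_n\epsilon_n\to0$, then \eqref{new} holds in probability.
\end{proposition}

\begin{proof}
Take $b<a$. (i) The class of lower orthants is full. Its discrepancy on $n$
points is $O(\log^dn)$; see \cite{Nik}. Hence
$\rho_n=O(n^{b-1})=o(\epsilon_n)$, and Theorem \ref{main}(ii) applies.

(ii) For any partition, $\lambda_k\leq1/k$. Indeed two points in one cell cancel
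each other, and for points in distinct cells we may take $a_i=1/k$. So
$\rho_n=n^{b-1}$. The lower bound follows from Lemma \ref{key} and Markov's
inequality, since $\kappa$ and $C$ do not depend on the partition. If $g$ is
constant on the cells of one of the partitions, then \eqref{chernoff} holds for
large $n$ with $\ell=k_n\|g\|_\infty$. By martingale convergence such functions
approximate every simple function without leaving the convex hull of its range.
The upper bound follows as in Theorem \ref{main}(ii).
\end{proof}

The moment exponent $1/a$ cannot be lowered. For atomless distributions on $\R$,
the Kolmogorov distance between $\Psim$ and $P_n^W$ is at least $|W_n|/(2n)$,
because their difference has an atom at $X_n$. If $\E|W|^{1/a}=\infty$, then
almost surely $|W_n|\geq2n^a$ for infinitely many $n$, and for these $n$ we have
$L_n(\theta,n^{a-1})=0$.

\section{Proof of Lemma \ref{key}}\label{proof}

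\begin{proof}
Write $P=P_\theta$, $x_i=X_{i,\theta}$ and $\varphi=\varphi^W$. Let $KL(\mu)$ be
the relative entropy of a law $\mu$ on $\R$ with respect to the law of $W$. We
discard the $P$-null set where $\pi_+\pi_-=0$.

\medskip\noindent\emph{Step 1. Laws with a prescribed mean.} We construct
$\delta\in(0,c]$, $C_1\geq1$, the function $\kappa$, and laws $\mu_{x,h}$ for
$|h|\leq\delta\omega(x)$, measurable in $h$, such that
\begin{equation}\label{mu}
\begin{gathered}
\int w\,\mu_{x,h}(dw)=u(x)+h,\qquad KL(\mu_{x,h})\leq\kappa(x),\\
\int|w|\,\mu_{x,h}(dw)\leq C_1\omega(x),\qquad
\mu_{x,h}\big\{|w|\leq C_1(1+|u(x)|)\big\}=1 .
\end{gathered}
\end{equation}

If $\omega(x)=0$, then $W\geq0$, $u(x)=0$ and $\PP(W=0)=\pi_-(x)>0$. Take the
point mass at $0$ and $\kappa(x)=-\log\PP(W=0)=\varphi(0)$.

If $\omega(x)>0$, then $u(x)\in J$, because both $\pi_\pm(x)$ are positive. By
\eqref{adm} there is a compact interval $I\subset J$ with
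\[
\int_{\{\omega>0,\ u\notin I\}}(-\log\pi_+-\log\pi_-)\,dP\leq\eta/2 .
\]
For $x$ in this domain of integration, condition $W$ on each of the two events
which define $\pi_\pm(x)$. The two conditional means are at least
$u(x)+c\omega(x)$ and at most $u(x)-c\omega(x)$ respectively. Let $\mu_{x,h}$ be
the mixture of these two laws with mean $u(x)+h$. By convexity of $KL$ we may
take $\kappa(x)=-\log\pi_+(x)-\log\pi_-(x)$.

It remains to treat $u(x)\in I$. Let $I'\subset J$ be a compact interval
containing $I$ in its interior, and put $M_T(t)=\log\E[e^{tW};|W|\leq T]$. For
large $T$ the variable $W$ charges both sides of $I'$ within $[-T,T]$. For
$y\in I'$ the function $ty-M_T(t)$ then tends to $-\infty$ as $|t|\to\infty$. It
attains its maximum $M_T^*(y)$ at a unique point $t(y)$, which is continuous in
$y$. The law with density $e^{t(y)w-M_T(t(y))}\one\{|w|\leq T\}$ with respect to
the law of $W$ has mean $y$ and relative entropy $M_T^*(y)$.

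As $T\to\infty$ we have $M_T\uparrow M$. For $\alpha>\varphi(y)$, the compact
sets $\{t:ty-M_T(t)\geq\alpha\}$ decrease to the empty set, and so are eventually
empty. Hence $M_T^*\downarrow\varphi$ on $I'$, uniformly by Dini's theorem. Fix
$T$ with $M_T^*\leq\varphi+\eta/4$ on $I'$. Then fix $\delta\leq c$ such that
$y+h\in I'$ and $\varphi(y+h)\leq\varphi(y)+\eta/4$ whenever $y\in I$ and
$|h|\leq\delta(1+|y|)$. Let $\mu_{x,h}$ be the above law with mean $u(x)+h$, and
put $\kappa(x)=\varphi(u(x))+\eta/2$.

In all three cases the bound on the support in \eqref{mu} holds for a suitable
$C_1$. If $W\geq0$, the first absolute moment equals $u+h\leq2\omega$. Otherwise
$\omega\geq\PP(W<0)(1+|u|)$, and the bound on this moment follows from the bound
on the support after enlarging $C_1$. By construction $\kappa$ is integrable and
$P\kappa\leq P\varphi(u)+\eta$. A law with mean $y$ has relative entropy at least
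$\varphi(y)$, so $\varphi(u)\leq\kappa$ is integrable too. When $u=1$ we take
$I=\{1\}$, and nothing in this step depends on $P$.

\medskip\noindent\emph{Step 2. Estimates on the samples.} Put
$p(f)=P(\omega|f|)$. Apply Lemma \ref{dev} to the pairs $(x_i,\omega(x_i))$ with
$\gamma=1/8$, and to $(x_i,u(x_i))$ with $\gamma=\delta/8$. When $\nu_n=P_n^W$,
apply it also to $(X_i,W_i)$ with $\gamma=\delta/(8\E|W|)$; here
$\E W_if(X_i)=P(uf)$ and $\E|W_if(X_i)|\leq\E|W|\,p(f)$. We obtain nonnegative
variables $U_m$ and $U_m'$ such that, for all $m$ and all $f\in\G$,
\begin{align}
\Big|\sum_{i\leq m}\omega(x_i)|f(x_i)|-mp(f)\Big|&\leq\frac m8\,p(f)+U_m,\label{U}\\
\Big|\sum_{i\leq m}u(x_i)f(x_i)-m\nu_mf\Big|&\leq\frac{\delta m}4\,p(f)+U_m'.\label{Uprime}
\end{align}
Set $U_0=0$ and $A_m=\big(m^{-1}\sum_{i\leq m}(1+|u(x_i)|)^q\big)^{1/q}$. The
three sequences
\begin{equation}\label{three}
U_m/R_m,\qquad U_m'/R_m,\qquad A_m
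\end{equation}
are almost surely bounded. Their expectations are bounded by a constant which
depends only on $q$, $b$, $\delta$, $P|u|^q$ and $\E|W|^q$.

Fix $n$. Let $n_j=\lfloor n/2^j\rfloor$, and let $k$ be the index with $n_k=1$.
For $0\leq j\leq k$ define
\[
B_j=\{i:n_{j+1}<i\leq n_j\},\qquad G_j(f)=\sum_{i\in B_j}\omega(x_i)|f(x_i)| .
\]
Since $n_{j+1}\leq n_j/2$, \eqref{U} gives
\begin{equation}\label{G}
\tfrac14n_jp(f)-U_{n_j}-U_{n_{j+1}}\leq G_j(f)\leq2n_jp(f)+U_{n_j}.
\end{equation}
For $j<k$ we also have $n_j\leq3n_{j+1}$, and therefore
\begin{equation}\label{GG}
\tfrac1{24}G_j(f)\leq G_{j+1}(f)+U_{n_j}+U_{n_{j+1}}+U_{n_{j+2}} .
\end{equation}

\medskip\noindent\emph{Step 3. The change of measure.} Hold the points $x_i$ and
the measure $\nu_n$ fixed. We define a law $\QQ$ for $(W_1',\dots,W_n')$ block by
block, starting from
\[
\Delta_{-1}=\sum_{i\leq n}u(x_i)\delta_{x_i}-n\nu_n .
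\]
Let $0\leq j\leq k$ and suppose that $\Delta_{j-1}$ is known. Choose
$(h_i)_{i\in B_j}$, subject to $|h_i|\leq\delta\omega(x_i)$, so as to minimize
\[
\Big\|\Delta_{j-1}+\sum_{i\in B_j}h_i\delta_{x_i}\Big\|,
\]
and call the minimum $e_j$. This norm is jointly continuous in $h$ and in the
finitely many coefficients of $\Delta_{j-1}$ which depend on earlier weights, so
the minimizer can be chosen measurably. Draw the $W_i'$, $i\in B_j$,
conditionally independent with laws $\mu_{x_i,h_i}$, and put
\[
\Delta_j=\sum_{i\in B_j}\big(W_i'-u(x_i)-h_i\big)\delta_{x_i}.
\]
Summing over the blocks gives
\[
n(\Psim-\nu_n)=\sum_{j=0}^k\Big(\Delta_{j-1}+\sum_{i\in B_j}h_i\delta_{x_i}\Big)+\Delta_k,
\]
and hence
\begin{equation}\label{tele}
n\|\Psim-\nu_n\|\leq\sum_{j=0}^ke_j+\|\Delta_k\| .
\end{equation}

The vectors $(\Delta_{j-1}f,(f(x_i))_{i\in B_j})$, $f\in\G$, form a subset of a
finite dimensional space whose closure is compact and convex. The minimax theorem
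therefore yields
\[
e_j=\min_h\sup_{f\in\G}\Big\{\Delta_{j-1}f+\sum_{i\in B_j}h_if(x_i)\Big\}
=\sup_{f\in\G}\{\Delta_{j-1}f-\delta G_j(f)\}.
\]
By \eqref{Uprime} and \eqref{G}, $e_0\leq U_n'+U_{n_0}+U_{n_1}$. For
$0\leq j<k$, \eqref{GG} gives
\[
e_{j+1}\leq\sup_{f\in\G}\Big\{\Delta_jf-\frac\delta{24}G_j(f)\Big\}
+U_{n_j}+U_{n_{j+1}}+U_{n_{j+2}} .
\]
Condition on the blocks which precede $B_j$. By \eqref{mu}, $\Delta_jf$ is the
centered sum of the independent variables $W_i'f(x_i)$, $i\in B_j$, and their
first absolute moments add up to at most $C_1G_j(f)$. Apply Lemma \ref{dev}(a)
with $\gamma=\delta/(24C_1)$. Using the bound on the support in \eqref{mu} and
$n_j/2\leq|B_j|\leq n_j$, we see that the last supremum has conditional
expectation at most $C_2R_{n_j}A_{n_j}$. The constant $C_2$ depends only on $q$,
$b$, $\delta$ and $C_1$. Finally $B_k=\{1\}$ and $R_1=1$, so that
$\|\Delta_k\|\leq2C_1R_1A_1$.

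Inserting these bounds in \eqref{tele} we obtain, with a constant $C_3$ of the
same kind,
\begin{equation}\label{D}
\E_\QQ\|\Psim-\nu_n\|\leq D_n:=\frac1n\Big(U_n'
+C_3\sum_{j=0}^k\big(U_{n_j}+R_{n_j}A_{n_j}\big)\Big).
\end{equation}
By \eqref{R}, $\sum_jR_{n_j}\leq R_n/(1-2^{-b})$. The stated properties of $D_n$
thus follow from those of the sequences \eqref{three}.

\medskip\noindent\emph{Step 4. The cost of the change of measure.} By the chain
rule and \eqref{mu}, the relative entropy of $\QQ$ with respect to the product
law of the $W_i'$ is
\[
\E_\QQ\sum_{i\leq n}KL(\mu_{x_i,h_i})\leq nP_{n,\theta}\kappa .
\]
Let $E$ be the event $\{\Psim\in V_\epsilon(\nu_n)\}$. Relative entropy does not
increase when both laws are restricted to the partition $\{E,E^c\}$, whence
\[
nP_{n,\theta}\kappa\geq-\QQ(E)\log\PP'(E)-\log2 .
\]
By \eqref{D} and Markov's inequality, $\QQ(E)\geq1-D_n/\epsilon$. This proves
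\eqref{lower}.
\end{proof}

\begin{rem}
Changes of measure which depend on the past are the basis of the approach to
large deviations of Dupuis and Ellis \cite{DE}. Summing errors over geometrically
decreasing sets of coordinates is familiar from partial coloring in discrepancy
theory \cite{Beck,Spencer}. A related phenomenon, the closeness of random sets to
sets of low discrepancy, is studied by Smirnov and Vershynin \cite{SV}.
\end{rem}

\begin{rem}
Two questions are not settled here. Radii of order $n^{-1+o(1)}$ are not regular,
so the logarithmic factors in the threshold for the Kolmogorov distance are not
determined. Nor do we compute the rate when $\epsilon_n$ is a fixed large
multiple of $\lambda_n$.
\end{rem}

\end{document}
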